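\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}[definition]{Fact}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}

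\begin{document}
\title{\Large\textbf{The Cost of Coordination in Distributed Similarity Estimation\\ of Quantum Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two laboratories hold unknown channels $\cE$ and $\cF$ on a $d$-dimensional system. They wish to estimate the Choi overlap $\tr[J_\cE J_\cF]/d^2$ to additive error $\eps$, which we take to be below a small universal constant.
Zheng \emph{et al.} showed that this takes $\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$ queries when the laboratories coordinate freely.
We determine the cost when they share no randomness, exchange no messages, and only send classical reports of unlimited length to a referee. With coherent local access it is
\[
\Theta\!\left(\max\left\{\frac d\eps,\frac1{\eps^2}\right\}\right).
\]
For $\eps\ge1/d$ the lower bound holds already for unitary channels, even with inverse and controlled queries.
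More generally, if the shared seed and all exchanged messages total $s$ bits, general channels require $\Omega(d/(2^{s/2}\eps))$ queries. The larger of this bound and the bound of Zheng \emph{et al.} is attained with $s+O(\log(1/\eps))$ shared random bits.
With incoherent access the lower bound rises to $\Omega(d/(2^{s/2}\eps^{3/2}))$, so without coordination quantum memory can save a factor of at least order $\sqrt d$.
The lower bounds come from a maximum principle for coupled Brownian motions on the unitary group.
The upper bounds come from a collective measurement that estimates the overlap of two arbitrary mixed states at the optimal rate without shared randomness.
\end{abstract}

\tableofcontents

\section{Introduction}

Cross-platform verification compares two quantum devices through classical data alone~\cite{elben,ALL}.
Its efficient protocols ask the devices to agree on random experimental settings.
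It would be more convenient if each laboratory could characterize its device once, with its own coins, and publish a record that anyone could later compare with any other record.
This paper determines how many extra queries that convenience costs for quantum channels.

Our starting point is the work of Zheng, Wang, Yu, Xu and Zhang~\cite{ZWYXZ} on \emph{distributed similarity estimation of quantum channels} (DSEC).
They prove that its query complexity under local operations and classical communication (LOCC) is $\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$, and they attain it with shared randomness and no quantum memory.
For independent classical shadows they obtain the larger dimension-dependent terms $d/\eps$ (unitary channels, coherent access) and $d^2/\eps$ (unital channels, incoherent access).
From this they identify shared randomness as the decisive resource.
The evidence, however, is a comparison of upper bounds. It leaves open whether a better uncoordinated protocol could also reach $\sqrt d/\eps$.

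\paragraph*{Problem setup.}
Let $J_\cE$ and $J_\cF$ be the unnormalized Choi operators of the two channels. A protocol solves DSEC if, for every pair of channels, it estimates
\[
f(\cE,\cF):=\tr[J_\cE J_\cF]/d^2
\]
to additive error $\eps$ with probability at least $2/3$.
A seed sent from one laboratory to the other is as useful as a seed shared in advance, so we charge for both.
A protocol uses $s$ \emph{coordination bits} if the shared seed and all messages between the laboratories together take at most $2^s$ values.
Private randomness and the final classical reports to a referee are free. Independent shadows have $s=0$.

\paragraph*{Why a fixed distinguishing problem cannot work.}
The LOCC lower bound compares two fixed distributions over channel pairs.
Against fixed distributions some value of the seed does as well as a random one, so such an argument cannot detect the value of shared randomness.
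The hard channels must depend on the protocol.
A natural plan is to correlate the two channels only along directions to which the protocol is insensitive.
The difficulty is that these directions depend on the unknown channels themselves.
We therefore choose the directions afresh at every pair of channels, and we use a maximum principle to turn these local choices into a global bound.

\paragraph*{Our results.}
Queries are counted per device. Throughout, $d\ge2$, $s\ge0$ is an integer, and $\eps_0>0$ is a sufficiently small universal constant. Define
\begin{equation}
Q_s:=\max\left\{\frac{d}{2^{s/2}\eps},\ \frac{\sqrt d}{\eps},\ \frac1{\eps^2}\right\}.
\end{equation}

\paragraph*{Main theorem (informal).}
Let $0<\eps\le\eps_0$.
\begin{enumerate}
\item DSEC with $s$ coordination bits requires $\Omega(Q_s)$ queries, even with ancillas and adaptive coherent access.
\item With coherent access, $O(Q_0)$ queries suffice without coordination, and $O(Q_s)$ queries suffice with $s+O(\log(1/\eps))$ shared random bits.
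\item With incoherent access and $s$ coordination bits, $\Omega(d/(2^{s/2}\eps^{3/2}))$ queries are required, even with ancillas and adaptivity.
\end{enumerate}

The new lower bound in part~1 is the first term of $Q_s$; the other two terms are from~\cite{ZWYXZ}.
Parts~1 and~2 match at $s=0$ for all $\eps\le\eps_0$, and for every $s$ at fixed $\eps$.
At fixed accuracy, each coordination bit thus saves a factor $\sqrt2$ until $\log_2d$ bits have been spent.
Table~\ref{tab} collects the bounds for $s=0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Access}&\textbf{Channels}&\textbf{Lower bound}&\textbf{Upper bound}\\\midrule
Coherent&General&$d/\eps+1/\eps^2$ (Theorem~\ref{thm:lower})&$d/\eps+1/\eps^2$ (Theorem~\ref{thm:zero})\\
Coherent&Unitary, $\eps\ge1/d$&$d/\eps$ (Theorem~\ref{thm:unitary})&$d/\eps$ \cite{ZWYXZ}\\
Incoherent&Unital&$d/\eps^{3/2}$ (Theorem~\ref{thm:incoherent})&$d^2/\eps+1/\eps^2$ \cite{ZWYXZ}\\\bottomrule
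\end{tabular}
\caption{DSEC without coordination, for $\eps\le\eps_0$ and up to universal constants.}
\label{tab}
\end{table}

\paragraph*{Related works.}
\begin{enumerate}
\item \textbf{\emph{Distributed Inner Product Estimation.}}
Anshu, Landau and Liu~\cite{ALL} show that estimating the overlap of two $D$-dimensional states by LOCC takes $\Theta(\max\{\sqrt D/\eps,1/\eps^2\})$ copies.
Their collective protocol needs no shared randomness but applies only to pure states, and they anticipate an extension to mixed states. Theorem~\ref{thm:states} provides one.

\item \textbf{\emph{Private and Public Coins.}}
Private-coin simultaneous equality on $n$ bits needs $\Omega(\sqrt n)$ bits of communication~\cite{NS,BK}. With $n\approx d^2$ this suggests our exponent of $d$ at constant accuracy.
In distributed distribution testing, Acharya, Canonne and Tyagi~\cite{ACT} perturb along the least informative directions of a protocol, and a saving of $2^{s/2}$ from $s$ shared bits appears in~\cite{ACHST}.
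Quantum versions of the first idea are used for state certification in~\cite{LA,CDSW}.
We borrow that idea. In those works it is applied at a known reference, whereas here both inputs are unknown and each report may depend jointly on all queries.
Our bound on Fisher information through a sub-Gaussian score follows the approach of~\cite{BHO}, and the maximum principle is a standard tool of stochastic control~\cite{FS}.

\item \textbf{\emph{Unbiased State Estimators.}}
Our measurement builds on the pure-state estimator of~\cite{GPS}.
Unbiased mixed-state estimators appear in~\cite{PSW,PSTW}, with second moments of the same form as Eq.~\eqref{eq:moments}. Inner products of unbiased estimators are used for testing in~\cite{WC}.
On $T$ copies, those second moments give a variance bound for the overlap with a term as large as $D^2/T^3$.
We remove this term by discarding the short rows of the Young diagram, at the price of a small bias.
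\end{enumerate}

Section~\ref{sec:prelim} describes the model and the results we cite. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds, and Section~\ref{sec:shadow} draws the consequences for classical shadows. Three longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\|\cdot\|_\infty$ for the operator norm, and $\bF$ for the swap of two registers.
For a matrix $M$, let $\kket M=\sum_{x,y}M_{xy}\ket{x}\ket{y}$.
A channel with Kraus operators $E_i$ has $J_\cE=\sum_i\kket{E_i}\bbra{E_i}$, and one query prepares the Choi state $J_\cE/d$.
For a unit vector $\ket\phi$ we write $\phi=\ket\phi\bra\phi$. All implied constants are universal.

\subsection{Channel Learning Models}

\begin{definition}
In a \emph{protocol with $s$ coordination bits and $T$ queries}, laboratories A and B start without shared entanglement and query their own channels at most $T$ times each.
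They may use private coins, read a shared random seed, and exchange classical messages at any stage.
The seed and the messages form a record $w$, which ranges over a fixed set of size at most $2^s$.
Finally the laboratories send classical reports $a$ and $b$ to a referee, who computes a possibly randomized estimate from $y=(w,a,b)$.
\end{definition}

Coins, outcomes and reports range over finite sets of arbitrary size.
With \emph{coherent access}, each laboratory may apply any quantum operations between its queries.
With \emph{incoherent access}, each query acts on a freshly prepared state, possibly entangled with an ancilla, and everything is then measured. The state and the measurement may depend on all earlier classical data available to the laboratory.

Once $w$ is fixed, the two laboratories act on separate systems. The probability of $y$ therefore factors as
\begin{equation}
p_y(\cE,\cF)=\alpha_{w,a}(\cE)\,\beta_{w,b}(\cF).\label{eq:product}
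\end{equation}
Here $\beta_{w,b}$ is the probability that B produces its part of $(w,b)$ when supplied with the rest of $w$. The factor $\alpha_{w,a}$ is the corresponding probability for A, multiplied by the probability of the seed. Both are polynomials in the Choi operators.

\subsection{Derivatives on the Unitary Group}
Fix Hermitian matrices $X_1,\dots,X_{d^2}$ with $\tr[X_\mu X_\nu]=\delta_{\mu\nu}/d$. They satisfy
\begin{equation}
\sum_\mu X_\mu^2=I,\qquad\sum_\mu|\tr[MX_\mu]|^2=\|M\|_2^2/d\quad\text{for every }M.\label{eq:basis}
\end{equation}
Let $G=\mathrm U(d)^r$ and $N=rd^2$. For a smooth function $h$ of $\bU=(U_1,\dots,U_r)\in G$, put
\[
\partial_{j\mu}h(\bU)=\frac{d}{d\theta}\Big|_{\theta=0}h(U_1,\dots,U_je^{i\theta X_\mu},\dots,U_r).
\]
We abbreviate the pair $j\mu$ by one index and write $\nabla h$ for the vector of these $N$ derivatives.
On functions of $x=(\bU,\bV)\in G^2$, primes denote derivatives in $\bV$. For a real $N\times N$ matrix $C$, define
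\[
\cL_0=\frac12\sum_m\big(\partial_m^2+\partial_m'^2\big),\qquad
D_C=\sum_{m,n}C_{mn}\partial_m\partial'_n,\qquad\cL_C=\cL_0+D_C.
\]
The operator $\cL_0$ is a bi-invariant Laplacian. Its heat semigroup $P_t=e^{t\cL_0}$ averages a function over random left translations, and so commutes with $\nabla$ and $\nabla'$.

\subsection{Results from the Literature}

\begin{fact}[{\cite[Theorem 3.7]{ZWYXZ}}]\label{fact:source}
For $0<\eps\le\eps_0$, every LOCC protocol for DSEC uses $\Omega(\max\{\sqrt d/\eps,1/\eps^2\})$ queries. The term $1/\eps^2$ is proved with unital channels.
\end{fact}

\begin{fact}\label{fact:logconcave}
Consider a log-concave probability density on a Euclidean space.
\begin{enumerate}
\item[(a)] Every real polynomial $g$ of degree at most $k$ satisfies $\|g\|_{L^2}\le C_1^k\|g\|_{L^1}$, where $C_1$ is universal \emph{\cite[Theorem 7]{CW}}.
\item[(b)] Suppose the density is $e^{-c|x|^2}$ times a log-concave function. If $g$ is $\ell$-Lipschitz on its support, then $\|g-\bE g\|_{L^q}=O(\ell\sqrt{q/c})$ for all $q\ge2$ \emph{\cite{Ledoux}}.
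\end{enumerate}
\end{fact}

\begin{fact}[\cite{MSS}]\label{fact:ramanujan}
For all $L\ge2$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $L$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$.
\end{fact}

Schur--Weyl duality gives $(\mathbb C^D)^{\ox T}=\bigoplus_\lambda\mathcal Q_\lambda\ox\mathcal P_\lambda$, where permutations of the registers act irreducibly on $\mathcal P_\lambda$.
Let $\ell(\lambda)$ be the number of rows of $\lambda$.
Let $v_\lambda\in\mathcal P_\lambda$ be the vector of Young's orthogonal basis whose tableau is filled row by row.
This tableau divides the $T$ registers into consecutive groups of sizes $\lambda_1,\lambda_2,\dots$, which we also call rows.

\begin{fact}\label{fact:schur}
The following hold.
\begin{enumerate}
\item[(a)] Permutations within a row fix $v_\lambda$. Under permutations of the registers outside the first $k$ rows, $v_\lambda$ generates the irreducible representation $(\lambda_{k+1},\lambda_{k+2},\dots)$.
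\item[(b)] Suppose a unit vector $\psi$ lies in the $\mu$-isotypic subspace for permutations of a set $R$ of registers. For any further register $t'$, $\|\sum_{t\in R}\bF_{tt'}\psi\|\le\max\{\mu_1,\ell(\mu)\}$.
\item[(c)] If $\lambda$ is measured on $\rho^{\ox T}$, then $\bE\,\ell(\lambda)^2=O(T)$.
\end{enumerate}
\end{fact}

Part (a) is read off from Young's orthogonal form, whose coefficients depend only on differences of contents.
In (b), the sum is a Jucys--Murphy element, and its eigenvalues on that subspace are contents of boxes that can be added to $\mu$. See~\cite{OV} for both.
For (c), $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $T$ independent letters drawn from the spectrum of $\rho$~\cite{OW}.
Hence $\Pr[\ell(\lambda)\ge j]\le\binom Tj/j!\le(e^2T/j^2)^j$.

\section{Lower Bound}
\label{sec:lower}

All our lower bounds follow from one statement about distributions of the form~\eqref{eq:product}. It says that estimating an overlap with few coordination bits requires a large Fisher information.
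We state it first, then bound the Fisher information in each access model, and prove it in Section~\ref{sec:technical}.

\begin{definition}
A \emph{product experiment} on $G^2$ is a family of probability distributions $p_{w,a,b}(\bU,\bV)=\alpha_{w,a}(\bU)\beta_{w,b}(\bV)$ on a finite set, with smooth nonnegative factors and at most $2^s$ values of $w$. It has \emph{sensitivity at most $K$} if, at every point of $G^2$,
\[
\sum_y\frac{|\nabla p_y|^2}{p_y}\le K\qquad\text{and}\qquad\sum_y\frac{|\nabla'p_y|^2}{p_y}\le K.
\]
\end{definition}

A smooth nonnegative function has zero gradient wherever it vanishes, and we omit such terms.
The map $(v,z)\mapsto|v|^2/z$ is jointly convex, so these bounds survive averaging of distributions.

Define the $r\times r$ overlap matrix $Z=Z(\bU,\bV)$ by
\[
Z_{jk}=\frac{\tr[U_j^\dagger V_k]}{d\sqrt r}.
\]

\begin{proposition}\label{prop:core}
Let $2000\sqrt r/d\le\eta\le1/2$. Suppose a product experiment has sensitivity at most $K$. Suppose also that an estimator based on its outcome is within $\eta/10$ of $\|Z\|_2^2$ with probability at least $3/5$, at every point of $G^2$. Then
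\[
K\ge10^{-4}\,\frac{d\sqrt r}{2^{s/2}\eta}.
\]
\end{proposition}

\subsection{Incoherent Access}

For $\bU\in G$ consider the unital channel
\[
\cE_\bU(\rho)=\frac1{2r}\sum_{j=1}^rU_j\rho U_j^\dagger+\frac12\tr[\rho]\frac Id.
\]
Its Choi operator is $\frac1{2r}\sum_j\kket{U_j}\bbra{U_j}+\frac1{2d}I$, and therefore
\begin{equation}
f(\cE_\bU,\cE_\bV)=\frac{\|Z\|_2^2}{4r}+\frac3{4d^2}.\label{eq:overlap}
\end{equation}
As $r$ grows there are more parameters, and a single measurement reveals less about them.

\begin{lemma}\label{lem:incoherent}
An incoherent $T$-query protocol, run on $(\cE_\bU,\cE_\bV)$, is a product experiment of sensitivity at most $2T/r$.
\end{lemma}
\begin{proof}
Condition on all classical data produced before a given query of A.
Its outcome $o$ has probability $q_o=\tr[M_oJ_{\cE_\bU}]$, where $M_o\succeq0$ and $\sum_oM_o=I\ox\tau^{\mathsf T}$ for the input state $\tau$. In particular $\sum_o\tr M_o=d$. We have
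\[
\partial_{j\mu}q_o=\frac1r\Re\,\bbra{U_j}M_o\kket{iU_jX_\mu}.
\]
For fixed $j$ the vectors $\sqrt d\,\kket{U_jX_\mu}$ form an orthonormal basis. Using $M_o^2\preceq(\tr M_o)M_o$, we get
\[
|\nabla q_o|^2\le\frac1{r^2d}\sum_j\bbra{U_j}M_o^2\kket{U_j}\le\frac{\tr M_o}{r^2d}\cdot2rq_o.
\]
Thus $\sum_o|\nabla q_o|^2/q_o\le2/r$.

In the full classical history of the protocol, only A's measurement outcomes have conditional laws that depend on $\bU$.
The gradient of the log-likelihood of the history is therefore a sum of at most $T$ martingale differences, and its mean square is at most $2T/r$.
The vector $\nabla\log p_y$ is its conditional expectation given $y$, so it obeys the same bound. The argument for B is identical.
\end{proof}

\begin{theorem}\label{thm:incoherent}
Let $0<\eps\le\eps_0$. An incoherent protocol with $s$ coordination bits that solves DSEC for all unital channels uses $\Omega(d/(2^{s/2}\eps^{3/2}))$ queries.
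\end{theorem}
\begin{proof}
If $\eps<2\cdot10^5/d^2$, then $d/\eps^{3/2}=O(1/\eps^2)$ and Fact~\ref{fact:source} applies.
Otherwise take $r=\lfloor1/(80\eps)\rfloor\ge1$ and $\eta=1/2$, so that $2000\sqrt r/d\le\eta$.
By Eq.~\eqref{eq:overlap}, the protocol estimates $\|Z\|_2^2$ to error $4r\eps\le\eta/10$.
Proposition~\ref{prop:core} and Lemma~\ref{lem:incoherent} give $T\ge10^{-4}\,d\,r^{3/2}/2^{s/2}$.
\end{proof}

\subsection{Coherent Access}

Now take $r=1$ and let the channels be the unitaries $U$ and $V$, so that $f=|Z|^2$.
We allow each query of A to be any of $U$, $U^\dagger$ or their controlled versions, and similarly for B.
The factorization~\eqref{eq:product} still holds, with factors that are polynomials in the matrix entries and their conjugates.

Coherent queries can have sensitivity of order $T^2$. We reduce this to order $T$ by first multiplying each unitary by a private random rotation.
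For Hermitian $H$ put
\[
W(H)=(I+iH)(I-iH)^{-1},\qquad\chi(H)=\min\{1,\max\{0,2-8\|H\|_\infty\}\}.
\]
Draw $H$ and $H'$ independently from the density proportional to
\begin{equation}
\chi(H)^2\,e^{-\gamma d\|H\|_2^2}.\label{eq:density}
\end{equation}
Here $\gamma\ge1$ is a universal constant, large enough that the Gaussian with density proportional to $e^{-\gamma d\|H\|_2^2}$ satisfies $\|H\|_\infty\le1/8$ with probability at least $1/2$.
It exists because that Gaussian has $\bE\|H\|_\infty=O(\gamma^{-1/2})$.
The density~\eqref{eq:density} is supported on the ball $\|H\|_\infty\le1/4$, on which $\chi$ is concave. Both parts of Fact~\ref{fact:logconcave} therefore apply to it. Set
\[
\bar p_y(U,V)=\bE\,p_y\big(UW(H),VW(H')\big).
\]

\begin{lemma}\label{lem:coherent}
For every coherent $T$-query protocol, $\bar p$ is a product experiment of sensitivity $O(T+\log d)$.
\end{lemma}

The proof is in Appendix~\ref{app:coherent}.

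\begin{theorem}\label{thm:unitary}
Let $1/d\le\eps\le\eps_0$ and $s\le\log_2d$. A protocol with $s$ coordination bits that solves DSEC for all unitary channels uses $\Omega(d/(2^{s/2}\eps))$ queries, even if inverse and controlled queries are allowed.
\end{theorem}
\begin{proof}
The law of $H$ is invariant under unitary conjugation and under $H\mapsto-H$. Hence $\bE W(H)=c_0I$, where
\[
c_0=\bE\,\frac1d\tr\big[(I-H^2)(I+H^2)^{-1}\big]\ge\frac{15}{17}.
\]
The random variable $\tilde Z=Z(UW(H),VW(H'))$ thus has mean $c_0^2Z(U,V)$.
The map $W(H)=2(I-iH)^{-1}-I$ is $2$-Lipschitz in $\|\cdot\|_2$, so $\tilde Z$ is $O(d^{-1/2})$-Lipschitz in $(H,H')$.
By Fact~\ref{fact:logconcave}(b) its variance is $O(1/d^2)$.
With probability at least $19/20$ we therefore have $|\tilde Z|^2=c_0^4|Z|^2+O(1/d)$.

Divide the referee's estimate by $c_0^4$. Under $\bar p$, the result is within $O(\eps+1/d)=O(\eps)$ of $|Z|^2$ with probability at least $2/3-1/20>3/5$.
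So Proposition~\ref{prop:core} applies with $\eta=C_2\eps$ for a universal $C_2\ge2000$, provided $\eps_0\le1/(2C_2)$.
With Lemma~\ref{lem:coherent} it gives
\[
T+\log d=\Omega\big(d/(2^{s/2}\eps)\big),
\]
with a constant that does not depend on $\eps_0$. Since $d/(2^{s/2}\eps)\ge\sqrt d/\eps_0$, the term $\log d$ is absorbed when $\eps_0$ is small enough.
\end{proof}

\subsection{Lower Bound for DSEC}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\eps_0$. Every protocol with $s$ coordination bits that solves DSEC for all channels uses $\Omega(Q_s)$ queries.
\end{theorem}
\begin{proof}
Such a protocol is an LOCC protocol, so Fact~\ref{fact:source} gives the last two terms of $Q_s$.
One of them dominates the first term if $\eps<1/d$ or $s>\log_2d$. In the remaining case, Theorem~\ref{thm:unitary} gives the first term.
\end{proof}

\subsection{Technical Lemmas}
\label{sec:technical}

The following picture guides the proof of Proposition~\ref{prop:core}.
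Start $\bU$ and $\bV$ at the same point and let both perform Brownian motion.
If the motions are independent, $Z$ decays at rate $1$. If they have correlation $\eta$ in almost all directions, it decays at rate close to $1-\eta$.
At each moment we leave uncorrelated the few directions to which A's data are most sensitive.
The referee then behaves almost identically in the two cases, although the final overlaps differ.
The maximum principle lets us carry this out without constructing any stochastic process.

Fix $\kappa=10^{-6}$. Call an orthogonal projector $\Pi$ on $\mathbb R^N$ \emph{large} if $I-\Pi$ has rank at most $\kappa N$.

\begin{lemma}[Insensitive directions]\label{lem:blind}
Let $p$ be a product experiment of sensitivity at most $K$, and let $A=\sum_yc_yp_y$ with constants $c_y\in[0,1]$. For every $t\ge0$ and $x\in G^2$ there is a large projector $\Pi$ such that
\[
|D_\Pi P_tA(x)|\le2^{s/2}K/\sqrt{\kappa N}.
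\]
\end{lemma}
\begin{proof}
The semigroup acts on $\bU$ and $\bV$ separately, so $P_tp_y=\tilde\alpha_{w,a}\tilde\beta_{w,b}$ is again a product experiment. By convexity its sensitivity is at most $K$.
Draw $y$ from this experiment at the point $x$, and put
\[
S=\nabla\log\tilde\alpha_{w,a},\qquad S'=\nabla'\log\tilde\beta_{w,b}.
\]
Then $\bE|S|^2\le K$, $\bE|S'|^2\le K$, and $D_\Pi P_tA(x)=\bE[c_y\,S^{\mathsf T}\Pi S']$. Given $w$, the vectors $S$ and $S'$ are independent.

Let $\pi_w$ be the probability of $w$, and let $\Sigma_w=\bE[SS^{\mathsf T}\mid w]$ and $\Sigma'_w=\bE[S'S'^{\mathsf T}\mid w]$.
The matrix $\sum_w\pi_w\Sigma_w$ has trace at most $K$. Its spectral projector $\Pi$ for the eigenvalues at most $K/(\kappa N)$ is therefore large.
For each $w$ we have $\pi_w\Pi\Sigma_w\Pi\preceq\frac K{\kappa N}I$. Two applications of Cauchy--Schwarz now give
\[
\bE|S^{\mathsf T}\Pi S'|\le\sum_w\pi_w\sqrt{\tr[\Pi\Sigma_w\Pi\Sigma'_w]}
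\le\sqrt{\frac K{\kappa N}}\sum_w\sqrt{\pi_w\tr\Sigma'_w}
\le\sqrt{\frac K{\kappa N}}\,\sqrt{2^sK}.\qedhere
\]
\end{proof}

Let $Z_0=I_r/\sqrt r$. For $0\le\eta\le1/2$ define
\[
q_\eta(t,x)=\big\|Z(x)-e^{-(1-\eta)t}Z_0\big\|_2^2.
\]

\begin{lemma}[Motion of the overlap]\label{lem:drift}
For every large projector $\Pi$, the inequality $(\partial_t+\cL_{\eta\Pi})q_\eta\le\kappa\eta^2+4r/d^2$ holds everywhere.
\end{lemma}
\begin{proof}
The entry $Z_{jk}$ depends only on $U_j$ and $V_k$, and
\[
\partial_{j\mu}Z_{jk}=\frac{-i\tr[X_\mu U_j^\dagger V_k]}{d\sqrt r},\qquad
\partial_{j\mu}\partial'_{k\nu}Z_{jk}=\frac{\tr[X_\mu U_j^\dagger V_kX_\nu]}{d\sqrt r}.
\]
Write $\diag Z$ for the diagonal part of $Z$. From Eq.~\eqref{eq:basis} we obtain $\cL_0Z=-Z$, $D_IZ=\diag Z$, and
\[
\sum_m\|\partial_mZ\|_2^2=\sum_m\|\partial'_mZ\|_2^2=\frac r{d^2},\qquad
\sum_{\mu,\nu}|\partial_{j\mu}\partial'_{k\nu}Z_{jk}|^2=\frac1N.
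\]
Cauchy--Schwarz on each $(j,k)$ block of $C$ gives $\|D_CZ\|_2^2\le\|C\|_2^2/N$.
In particular $\Xi=D_{I-\Pi}Z$ satisfies $\|\Xi\|_2\le\sqrt\kappa$.

Put $Y=Z-e^{-(1-\eta)t}Z_0$. Since $Z_0$ is diagonal,
\[
(\partial_t+\cL_{\eta\Pi})Y=-Y+\eta\diag Y-\eta\,\Xi.
\]
Expand $(\partial_t+\cL_{\eta\Pi})\|Y\|_2^2$ by the product rule. The terms in which both factors are differentiated are
\[
\sum_m\|\partial_mZ\|_2^2+\sum_m\|\partial'_mZ\|_2^2+2\eta\Re\sum_{m,n}\Pi_{mn}\langle\partial_mZ,\partial'_nZ\rangle\le\frac{4r}{d^2}.
\]
Because $\eta\le1/2$, the remaining terms are
\[
2\Re\langle Y,-Y+\eta\diag Y-\eta\,\Xi\rangle\le-\|Y\|_2^2+2\eta\sqrt\kappa\,\|Y\|_2\le\kappa\eta^2.\qedhere
\]
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $h$ be a smooth real function on $[0,1]\times G^2$, and let $0\le\eta\le1$. Suppose that at each $(t,x)$ some orthogonal projector $\Pi$ satisfies $(\partial_t+\cL_{\eta\Pi})h(t,x)\ge-\delta$. Then
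\[
\max_xh(1,x)\ge\max_xh(0,x)-\delta.
\]
\end{lemma}
\begin{proof}
In an orthonormal basis that diagonalizes $\Pi$, the operator $\cL_{\eta\Pi}$ is a sum of terms
\[
\frac{1+c}4(\partial+\partial')^2+\frac{1-c}4(\partial-\partial')^2,\qquad c\in\{0,\eta\}.
\]
Each square is a second derivative along a one-parameter subgroup. Hence $\cL_{\eta\Pi}h\le0$ at any maximum in $x$, for every $\Pi$.
Let $\delta'>\delta$. If $h+\delta't$ attained its maximum at a time $t<1$, we would have $\partial_th\le-\delta'$ there, contradicting the hypothesis.
So the maximum is attained at $t=1$. Now let $\delta'$ decrease to $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Suppose the bound fails, so that $\eta\,2^{s/2}K/\sqrt{\kappa N}<0.1$.
Let $A(x)$ be the probability that the estimate is at most $e^{-2}+\eta/8$, and put $u(t,\cdot)=P_{1-t}A$. Then $(\partial_t+\cL_0)u=0$.

The hypothesis on $\eta$ implies $r\le d^2$. We can thus choose $x_0=(\bU,\bU)$ with $U_1,\dots,U_r$ distinct generalized Pauli operators.
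At this point $Z=Z_0$, so $q_\eta(0,x_0)=q_0(0,x_0)=0$.

Set $\Gamma=2\cdot10^4/\eta^2$. Then $\Gamma\kappa\eta^2=0.02$ and $4\Gamma r/d^2\le0.02$.
At each $(t,x)$ take the projector that Lemma~\ref{lem:blind} provides for $P_{1-t}A$. By Lemma~\ref{lem:drift},
\[
(\partial_t+\cL_{\eta\Pi})(u-\Gamma q_\eta)\ge-0.14,\qquad(\partial_t+\cL_0)(-u-\Gamma q_0)\ge-0.02.
\]
Lemma~\ref{lem:max} yields points $x_+$ and $x_-$ with
\[
A(x_+)-\Gamma q_\eta(1,x_+)\ge u(0,x_0)-0.14,\qquad
-A(x_-)-\Gamma q_0(1,x_-)\ge-u(0,x_0)-0.02.
\]
Adding the two inequalities gives
\begin{equation}
A(x_+)-A(x_-)\ge\Gamma q_\eta(1,x_+)+\Gamma q_0(1,x_-)-0.16.\label{eq:final}
\end{equation}
The left side is at most $1$, so both values of $q$ are at most $2/\Gamma=(\eta/100)^2$. Since $\|Z_0\|_2=1$, it follows that
\[
\|Z(x_-)\|_2^2\le e^{-2}+\frac\eta{50},\qquad
\|Z(x_+)\|_2^2\ge e^{-2+2\eta}-\frac\eta{50}\ge e^{-2}+\frac\eta4-\frac\eta{50}.
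\]
As $1/10+1/50<1/8$, the accuracy of the estimator forces $A(x_-)\ge3/5$ and $A(x_+)\le2/5$.
The left side of Eq.~\eqref{eq:final} is then at most $-0.2$, which is a contradiction.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

\subsection{No Coordination}

We first solve the problem for states.
The idea is to sort $T$ copies of a mixed state into groups that each lie in a symmetric subspace, and to treat each large group as if it consisted of copies of a pure state.
The small groups contribute little to the overlap but would add a great deal of noise, so we discard them.

\paragraph*{Algorithm 1.}
The input is $T\ge\sqrt D$ copies of a state $\rho$ on $\mathbb C^D$. Put $k=\lceil T/\sqrt D\rceil$.
\begin{enumerate}
\item Measure $\lambda$ in the Schur--Weyl decomposition, and reset the factor $\mathcal P_\lambda$ to $v_\lambda$.
By Fact~\ref{fact:schur}(a), each row of registers now lies in its symmetric subspace.
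\item For each row $j\le\min\{k,\ell(\lambda)\}$, of length $m=\lambda_j$, apply the measurement $\{\binom{D+m-1}m\phi^{\ox m}d\phi\}$ to that row. Call the outcome $\phi_j$.
A finite weighted $(m+2)$-design is used in place of the Haar measure $d\phi$.
\item Choose $\varrho_j=D+\lambda_j\pm\sqrt{D+\lambda_j}$ with independent private fair coins, and report
\[
\hat\rho=\frac1T\sum_j(\varrho_j\phi_j-I).
\]
\end{enumerate}

\begin{theorem}\label{thm:states}
Let $\hat\rho$ and $\hat\sigma$ come from independent runs of Algorithm~1 on arbitrary states $\rho$ and $\sigma$ on $\mathbb C^D$, with $T\ge\sqrt D$. Then
\[
\bE\big(\tr[\hat\rho\hat\sigma]-\tr[\rho\sigma]\big)^2=O\!\left(\frac1T+\frac D{T^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:states}.
The resulting copy complexity $O(\max\{\sqrt D/\eps,1/\eps^2\})$ meets the LOCC lower bound of~\cite{ALL}.
For states, then, coordination saves at most a constant factor once collective measurements are available.

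\begin{theorem}\label{thm:zero}
For $0<\eps<1$, DSEC for arbitrary channels can be solved with coherent access, no coordination, and $O(\max\{d/\eps,1/\eps^2\})$ parallel queries.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:states} to the Choi states, for which $D=d^2$, and use Markov's inequality.
\end{proof}

\subsection{Limited Coordination}

For channels, a shared seed lets both laboratories probe the same small part of the input space.
An input state of rank $k$ has a purification with a $k$-dimensional reference. The outputs then have dimension $dk$, and Algorithm~1 compares them with $O(\sqrt{dk}/\eps+1/\eps^2)$ queries.
We need a short list of low-rank inputs that represents every pair of channels. An expander supplies one, as we show in Appendix~\ref{app:tradeoff}.

\begin{theorem}\label{thm:tradeoff}
For $0<\eps\le1/2$ and every $s$, DSEC for arbitrary channels can be solved with coherent access, $O(Q_s)$ parallel queries, and a shared seed of $s+O(\log(1/\eps))$ bits. The laboratories exchange no messages.
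\end{theorem}

\section{Comparison with Independent Classical Shadow}
\label{sec:shadow}

Any scheme in which the devices build classical shadows independently is a protocol with $s=0$, whatever its measurements and post-processing. Let $\eps\le\eps_0$.

For unitary channels and $\eps\ge1/d$, the independent coherent shadows of~\cite[Proposition~5.1]{ZWYXZ} use $O(d/\eps)$ queries.
By Theorem~\ref{thm:unitary}, no uncoordinated protocol improves on this by more than a constant factor. Theorem~\ref{thm:zero} extends the same rate to all channels.

For $\eps\ge d^{-1/2}$, the protocols of~\cite{ZWYXZ} with shared randomness use $O(\sqrt d/\eps)$ queries.
By Theorem~\ref{thm:lower}, any protocol with this cost needs $\log_2d-O(1)$ coordination bits, which is one bit per qubit.
By Theorem~\ref{thm:tradeoff}, $\log_2d+O(\log(1/\eps))$ bits suffice with coherent access.
An incoherent protocol with this cost needs $\log_2(d/\eps)-O(1)$ bits, by Theorem~\ref{thm:incoherent}.

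The equivalence of coherent and incoherent access found in~\cite{ZWYXZ} also depends on coordination.
At $s=0$ and $\eps=1/d$, coherent access needs $\Theta(d^2)$ queries, while incoherent access needs $\Omega(d^{5/2})$.

Finally, measuring Choi states one at a time is an incoherent protocol.
Hence overlap estimation for states of dimension $D=d^2$, by single-copy measurements and without coordination, needs $\Omega(\sqrt D/\eps^{3/2})$ copies even with local adaptivity.
Anshu, Landau and Liu~\cite{ALL} asked whether the optimal rate can be reached in this setting. It cannot when $1/D\ll\eps\ll1$; our bound gives no separation at constant $\eps$.

\section{Discussion}

For $\eps\le\eps_0$, uncoordinated DSEC with coherent access has query complexity $\Theta(\max\{d/\eps,1/\eps^2\})$.
This is also the cost of comparing two general states of dimension $d^2$.
The freedom to choose a channel's input therefore lowers the worst-case cost only when the laboratories can agree on their choices.

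Two gaps remain.
First, for $s>0$ our bounds differ by $O(\log(1/\eps))$ coordination bits, and we do not know whether these extra bits are needed.
Second, we have not determined the incoherent complexity without coordination. For unital channels its dimension-dependent term lies between $d/\eps^{3/2}$ and $d^2/\eps$.
We have also counted only queries, and make no claim about gate complexity.

\appendix
\section{Detailed proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:coherent}}
\label{app:coherent}

Since $H$ and $H'$ are independent, $\bar p$ has the product form, with polynomial factors.
By symmetry it suffices to treat the gradient in $U$, and by convexity we may fix $H'$.
Fix $U$ and $V$ as well, and write $p_y(H)$ for the probability of $y$ when A holds $UW(H)$. Expectations below are over $H$.

\paragraph*{Integration by parts.}
We have $dW=2i(I-iH)^{-1}\,dH\,(I-iH)^{-1}$. The motion $W\mapsto e^{i\theta X_\mu}W$ therefore corresponds to the vector field
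\[
v_\mu(H)=\tfrac12(I-iH)X_\mu(I+iH)=\tfrac12\big(X_\mu+i[X_\mu,H]+HX_\mu H\big)
\]
on Hermitian matrices. The first two terms have zero divergence, and $HX_\mu H$ has divergence $2d\tr[X_\mu H]$. So $\operatorname{div}v_\mu=d\tr[X_\mu H]$.
The density~\eqref{eq:density} is Lipschitz and compactly supported. Integrating by parts gives
\[
\partial_\mu\,\bE p_y=\bE[\partial_{v_\mu}p_y]=\bE[p_y(\xi_\mu+\xi'_\mu)],
\]
where
\[
\xi_\mu=d\tr\big[X_\mu(\gamma H+\gamma H^3-H)\big],\qquad\xi'_\mu=-2(\partial_{v_\mu}\chi)/\chi.
\]
It suffices to bound $\sum_y|\bE[p_y\xi']|^2/\bE p_y$ and $\sum_y|\bE[p_y\xi]|^2/\bE p_y$.

The function $\chi$ is $8$-Lipschitz in $\|\cdot\|_2$. Almost everywhere on the support, $\partial_{v_\mu}\chi=\tr[X_\mu M]$ for a matrix $M=M(H)$ with $\|M\|_2\le8$.
By Eq.~\eqref{eq:basis}, $\chi^2|\xi'|^2\le256/d$.
The Gaussian mean of $\chi^2$ is at least $1/2$, so $\bE|\xi'|^2\le512/d$. By Cauchy--Schwarz,
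\[
\sum_y\frac{|\bE[p_y\xi']|^2}{\bE p_y}\le\sum_y\bE[p_y|\xi'|^2]=\bE|\xi'|^2=O(1).
\]

For a unit vector $e\in\mathbb R^{d^2}$, the matrix $\sum_\mu e_\mu X_\mu$ has Hilbert--Schmidt norm $d^{-1/2}$.
Thus $e\cdot\xi$ is $O(\sqrt d)$-Lipschitz on the support. It is odd in $H$, so its mean is zero. Fact~\ref{fact:logconcave}(b) gives
\begin{equation}
\|e\cdot\xi\|_{L^q}=O(\sqrt q)\quad(q\ge2),\qquad\text{and hence}\qquad\bE|\xi|^2=O(d^2).\label{eq:subgaussian}
\end{equation}

\paragraph*{Polynomial approximation.}
Purify the whole experiment, including laboratory B, and pad it so that A makes exactly $T$ queries.
Then $p_y(H)=\|M_y\Psi(H)\|^2$ for orthogonal projectors $M_y$ that sum to $I$.
The vector $\Psi(H)$ is obtained from a fixed unit vector by $T$ applications of
\[
I\oplus UW(H)\oplus W(-H)U^\dagger,
\]
tensored with an identity and interleaved with isometries that do not depend on $H$.

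Let $\|H\|_\infty\le1/4$. For complex $|z|\le2$, the matrix $W(zH)$ is analytic in $z$ and has norm at most $3$. Hence $\|\Psi(zH)\|\le3^T$.
The coefficient of $z^j$ is a homogeneous polynomial of degree $j$ in $H$, and by Cauchy's estimate it has norm at most $3^T2^{-j}$.
Let $\Psi_J$ be the sum of these coefficients for $j\le J:=2T+\lceil\log_2d\rceil$. On the support,
\[
\|\Psi-\Psi_J\|\le3^T2^{-J}\le1/d.
\]
Put $g_y=\|M_y\Psi_J\|^2$ and $h_y=\|M_y(\Psi-\Psi_J)\|^2$. Then
\[
p_y\le2g_y+2h_y,\qquad\sum_yg_y\le4,\qquad\sum_yh_y\le1/d^2.
\]

\paragraph*{Summing over outcomes.}
Each $g_y$ is a nonnegative polynomial of degree at most $2J$. Interpolation between $L^1$ and $L^2$, followed by Fact~\ref{fact:logconcave}(a), gives
\[
\|g_y\|_{L^{1+1/J}}\le\|g_y\|_{L^1}^{1-2/(J+1)}\|g_y\|_{L^2}^{2/(J+1)}\le C_1^4\,\bE g_y.
\]
By H\"older's inequality and Eq.~\eqref{eq:subgaussian} with $q=2J+2$, every unit vector $e$ satisfies $\bE[g_y(e\cdot\xi)^2]=O(J)\,\bE g_y$.
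Let $e_y$ be a unit vector in the direction of $\bE[p_y\xi]$. Then
\[
\sum_y\frac{|\bE[p_y\xi]|^2}{\bE p_y}\le\sum_y\bE[p_y(e_y\cdot\xi)^2]
\le O(J)\sum_y\bE g_y+\frac2{d^2}\bE|\xi|^2=O(J).
\]
Since $J=O(T+\log d)$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:states}}
\label{app:states}

\paragraph*{One row.}
Let $\omega$ be a state supported on the symmetric subspace of $m$ registers, with marginals $\omega_t$ and $\omega_{tt'}$. Put $\Lambda=\sum_t\omega_t$.
The multiplier satisfies $\bE\varrho=D+m$ and $\bE\varrho^2=(D+m)(D+m+1)$.
Write $\Pi_\pi$ for the operator that permutes registers according to $\pi$. The Haar moment formula gives, for $j=1,2$,
\[
\bE(\varrho\phi)^{\ox j}=\frac1{m!}\sum_{\pi\in S_{m+j}}\tr_{1,\dots,m}\big[\Pi_\pi(\omega\ox I^{\ox j})\big].
\]
Call the additional registers $x$ and $y$. Permutations of the first $m$ registers act trivially on the support of $\omega$.
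Splitting into cosets, we may replace $\frac1{m!}\sum_\pi\Pi_\pi$ by $I+\sum_t\bF_{tx}$ for $j=1$, and by
\[
\Big(I+\bF_{xy}+\sum_t\bF_{ty}\Big)\Big(I+\sum_t\bF_{tx}\Big)
\]
for $j=2$. Take partial traces and use $\bF_{ty}\bF_{tx}=\bF_{tx}\bF_{xy}$. The result is
\[
\bE(\varrho\phi-I)=\Lambda,\qquad
\bE(\varrho\phi-I)^{\ox2}=\sum_{t\ne t'}\omega_{tt'}+(I\ox I+\Lambda\ox I+I\ox\Lambda)\bF.
\]

\paragraph*{All measured rows.}
Now let $\omega$ be the state after step~1, and let $R$ be the set of registers in the first $k$ rows. Both depend on $\lambda$.
The first-moment formula is linear in the state. For two different rows $i$ and $j$ it therefore gives
$\bE[(\varrho_i\phi_i-I)\ox(\varrho_j\phi_j-I)\mid\lambda]=\sum\omega_{tt'}$, summed over $t$ in row $i$ and $t'$ in row $j$.
Averaging over $\lambda$, we obtain
\begin{equation}
\bE[T\hat\rho]=\Lambda_1,\qquad\bE[(T\hat\rho)^{\ox2}]=\Lambda_2+\Lambda_0\bF,\label{eq:moments}
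\end{equation}
where
\[
\Lambda_1=\bE\sum_{t\in R}\omega_t,\qquad
\Lambda_2=\bE\sum_{\substack{t,t'\in R\\t\ne t'}}\omega_{tt'},\qquad
\Lambda_0=\bar k\,I\ox I+\Lambda_1\ox I+I\ox\Lambda_1,
\]
and $\bar k\le\min\{k,T\}$ is the expected number of measured rows.
The operators $\Lambda_1$ and $\Lambda_2$ are positive semidefinite, with traces at most $T$ and $T^2$.
Since $k\le2T/\sqrt D$, we also have
\[
\|\Lambda_0\|_\infty\le3T,\qquad\|\Lambda_0\|_2\le kD+2T\sqrt D\le4T\sqrt D.
\]
Use primes for the second laboratory and put $\hat g=T^2\tr[\hat\rho\hat\sigma]$. By independence,
\begin{equation}
\bE\hat g=\tr[\Lambda_1\Lambda_1'],\qquad\bE\hat g^2\le\tr[\Lambda_2\Lambda_2']+6T^3+16DT^2.\label{eq:second}
\end{equation}

\paragraph*{Comparison with a joint observable.}
For the analysis only, define
\[
O=\sum_{t,t'}\bF_{tt'},\qquad O_R=\sum_{t\in R,\ t'\in R'}\bF_{tt'},
\]
where $t$ now runs over A's registers and $t'$ over B's.
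Let $\langle\cdot\rangle$ denote the expectation in $\omega\ox\omega'$, averaged over $\lambda$ and $\lambda'$. Then $\langle O_R\rangle=\bE\hat g$.
In $\langle O_R^2\rangle$, the pairs of disjoint swaps contribute exactly $\tr[\Lambda_2\Lambda_2']$. There are at most $2T^3$ other pairs, each contributing at most $1$ in modulus.
With $g=T^2\tr[\rho\sigma]$, Eq.~\eqref{eq:second} yields
\begin{align*}
\bE(\hat g-g)^2&\le\langle(O_R-g)^2\rangle+8T^3+16DT^2\\
&\le2\langle(O-g)^2\rangle+2\langle(O-O_R)^2\rangle+8T^3+16DT^2.
\end{align*}

The operator $O$ commutes with permutations within each laboratory.
It is therefore block diagonal in $(\lambda,\lambda')$ and acts as the identity on $\mathcal P_\lambda\ox\mathcal P_{\lambda'}$. Step~1 thus leaves its distribution unchanged.
So $\langle(O-g)^2\rangle$ is the variance of $O$ in $\rho^{\ox T}\ox\sigma^{\ox T}$. This is at most $2T^3$, because disjoint swaps are uncorrelated in that state.

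For the remaining term, write
\[
O-O_R=\sum_{t'}\sum_{t\notin R}\bF_{tt'}+\sum_{t\in R}\sum_{t'\notin R'}\bF_{tt'}.
\]
We have $\lambda_{k+1}\le T/k\le\sqrt D$, and likewise for $\lambda'$.
Apply Fact~\ref{fact:schur}(a) and (b) to each inner sum. Every unit vector $\psi$ in the support of $\omega\ox\omega'$ then satisfies
\[
\|(O-O_R)\psi\|\le T\big(2\sqrt D+\ell(\lambda)+\ell(\lambda')\big).
\]
By Fact~\ref{fact:schur}(c), $\langle(O-O_R)^2\rangle$ is at most a constant times $DT^2+T^3$.
The same bound follows for $\bE(\hat g-g)^2$, and dividing by $T^4$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
\label{app:tradeoff}

Let $E_i$ and $F_j$ be Kraus operators of the two channels. For Hermitian matrices $X$ and $Y$, define
\[
\Phi(X)=\big(\tr[E_i^\dagger F_jX]\big)_{i,j},\qquad B(X,Y)=\Re\langle\Phi(X),\Phi(Y)\rangle.
\]
If both laboratories apply their channels to the same purification of a state $\tau$, the two outputs have overlap $\|\Phi(\tau)\|_2^2=B(\tau,\tau)$.
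Hence $\|\Phi(\tau)\|_2\le1$ for every state $\tau$, and $f=B(I/d,I/d)$. Moreover,
\[
B(\tau,\tau')=2B\big(\tfrac{\tau+\tau'}2,\tfrac{\tau+\tau'}2\big)-\tfrac12B(\tau,\tau)-\tfrac12B(\tau',\tau').
\]
If $\tau$ and $\tau'$ are agreed states of rank at most $k$, three uses of Theorem~\ref{thm:states} therefore estimate $B(\tau,\tau')$ to root-mean-square error $\eps/4$, with
\begin{equation}
O\big(\sqrt{dk}/\eps+1/\eps^2\big)\label{eq:cost}
\end{equation}
queries. It suffices to let the seed select $\tau$ and $\tau'$ so that $\bE(B(\tau,\tau')-f)^2\le(\eps/4)^2$.
The total root-mean-square error is then at most $\eps/2$, and the failure probability is at most $1/4$.

\paragraph*{Sampling coordinates.}
Put $\Delta=\lceil(36/\eps)^2\rceil$ and $L=\min\{d,2^s\Delta\}$.
Cut $[0,d)$ into $L$ intervals of equal length.
Let $\nu_l$ be the diagonal state whose weight on $\ket x$ is proportional to the length of the intersection of $[x,x+1)$ with the $l$th interval.
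These states average to $I/d$. They have rank at most $3d/L$, and rank one if $L=d$.

Take the graph of Fact~\ref{fact:ramanujan}. For a left vertex $w$, let $\tau_w$ be the average of $\nu_l$ over its $\Delta$ neighbors, counted with multiplicity.
Let $\Psi$ be any linear map into a Hilbert space with $\|\Psi(\nu_l)\|\le1$ for all $l$. For uniform $w$, the singular value bound applied to each coordinate gives
\[
\bE_w\|\Psi(\tau_w-I/d)\|^2\le4/\Delta.
\]
Taking $\Psi=\Phi$, and then taking $\Psi$ to be the identity map, we get
\begin{equation}
\bE_w\big(B(\tau_w,\tau_w)-f\big)^2\le\frac{16}\Delta,\qquad\bE_w\tr[\tau_w^2]\le\frac1d+\frac4\Delta.\label{eq:sampler}
\end{equation}
If $L=2^s\Delta$, choose $\tau=\tau'=\tau_w$. Its rank is at most $3d/2^s$, so the cost~\eqref{eq:cost} is $O(Q_s)$. The seed takes $2^s\Delta$ values, and we are done.

\paragraph*{Random phases.}
Otherwise $L=d<2^s\Delta$, and $\tau_w$ has rank at most $\Delta$.
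Choose a prime $p$ with $\Delta<p\le2\Delta$.
Label the basis vectors in the support of $\tau_w$ by distinct $x\in\mathbb Z_p$, and call their weights $c_x$. For $z=(z_1,z_2)\in\mathbb Z_p^2$ put
\[
\ket{\psi_z}=\sum_x\sqrt{c_x}\,e^{2\pi i(z_1x+z_2x^2)/p}\ket x.
\]
For $x\ne y$, the pairs $(x-y,x^2-y^2)$ are distinct and nonzero.
Hence, for uniform $z$ and Hermitian $M$ with $\|M\|_\infty\le1$, the variable $\tr[M\psi_z]$ has mean $\tr[M\tau_w]$ and variance
\[
\sum_{x\ne y}c_xc_y|M_{xy}|^2\le\tr[\tau_wM\tau_wM]\le\tr[\tau_w^2].
\]
Let $k=\lceil\Delta/d\rceil<p$ and $\tau=\frac1k\sum_{j=0}^{k-1}\psi_{z+jz'}$, with $z$ and $z'$ independent and uniform.
The $k$ terms are pairwise independent given $w$, so $\tr[M\tau]$ has conditional variance at most $\tr[\tau_w^2]/k$.
By Eq.~\eqref{eq:sampler}, this bound averages to at most $5/\Delta$.

Let $\tau'$ be a second sample, independent of $\tau$ given $w$. We have
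\[
B(\tau,\tau')-B(\tau_w,\tau_w)=B(\tau-\tau_w,\tau')+B(\tau_w,\tau'-\tau_w).
\]
When one argument is a fixed state, $B$ is a linear functional bounded by $1$ on states. It thus has the form $\tr[M\,\cdot\,]$ with $\|M\|_\infty\le1$.
Each term on the right therefore has second moment at most $5/\Delta$.
Together with Eq.~\eqref{eq:sampler}, this shows that $B(\tau,\tau')-f$ has root mean square at most $(4+2\sqrt5)/\sqrt\Delta\le\eps/4$.

Since $dk\le d+\Delta$, the cost~\eqref{eq:cost} is $O(\sqrt d/\eps+1/\eps^2)=O(Q_s)$.
The seed takes $dp^8\le2^s\Delta(2\Delta)^8$ values, which is $s+O(\log(1/\eps))$ bits.\qed

\end{document}
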